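\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\textbf{Information-Theoretic Limits of Hamiltonian Learning\\ for Every Set of Local Terms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long an unknown local Hamiltonian must be run in order to estimate its coefficients. Consider any set of $M$ Pauli terms of bounded locality, and let $\rho$ be the largest number of terms per qubit inside a group of qubits. For accuracy $\eps$ and failure probability $\delta$, we prove that the total evolution time is $\Omega((\sqrt{\rho}+\log(M/\delta))/\eps)$ under arbitrary quantum control. If the evolution can be run in both directions, this rate is attained for every such set. With forward evolution only, it is attained within a factor $O(\sqrt{\log(M/\delta)})$, and within a constant when $\rho=O(\log(M/\delta))$. When the terms are unknown, a finite difference method attains it up to polylogarithmic factors. This lowers the best known dependence on the effective sparsity from linear to square root.
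\end{abstract}

\section{Introduction}

Hamiltonian learning is the task of finding the interaction strengths of a quantum system by watching it evolve. It underlies the calibration of quantum devices and much of quantum sensing. Its standard cost is the total time for which the unknown evolution is applied.

For one coefficient and accuracy $\eps$, this cost is of order $1/\eps$. For many coefficients it depends on which terms are present, since terms on the same qubits compete for the same probes. Chen, Li and Slote \cite[Section 1.4]{CLS} ask for matching upper and lower bounds for $k$-local Hamiltonians, and for bounds that are optimal for each given set of terms.

We know of no earlier bound of the second kind. Huang et al.\ \cite{HTFS} achieve time $O(\log(n)/\eps)$ on $n$ qubits when each qubit meets $O(1)$ known terms. Bakshi et al.\ \cite{BLMT} achieve $O(r\log(n)/\eps)$ for unknown terms, where $r$ is a smoothed count of the terms on a qubit, and ask for lower bounds that grow with the number of terms. The lower bounds of \cite{HTFS,MFPT} assume noisy measurements. Those of \cite{CLS} involve the number of oracle calls, and so do not constrain fast control. He et al.\ \cite{He} obtain nearly tight bounds for unstructured Hamiltonians at high accuracy. The closest work is by Shin and Tong \cite{ST}. For $k$-local Hamiltonians with $s$ nonzero terms and Euclidean error $\eps$, they prove an upper bound $\widetilde O(s/\eps)$ (see also \cite{MFPT}) and a lower bound $\Omega(s^{1-1/(2k)}/\eps)$.

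Our starting point is the analysis of zero-order gradient estimation by Alabdulkareem and Honorio \cite{AH}. Building on \cite{ABRW}, they reduce estimation to identifying one member of an ensemble of hyperplanes whose slopes are sign vectors. They also observe that when the third derivatives vanish, the error of finite differences is set by the longest step that fits in the domain. Both ideas apply here: the energy is a hyperplane on the set of Pauli expectation values, and its gradient is the unknown coefficient vector. Their bound on the KL divergence has to be replaced, since coherent queries gain information faster than independent samples. The main new work is to find out how long a random step fits in this domain.

We make three contributions. We prove a lower bound for every set of terms, which depends only on its size and its density. We match it for every local set, up to a constant with time reversal and up to the square root of a logarithm without it. We then give a nearly optimal method for unknown terms, which closes the polynomial gap in total evolution time left by \cite{ST}. For complete sets of terms, the polynomial part of our lower bound has the exponent already found in \cite{ST}, and we do not claim that case as new.

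\section{Evolution Oracle and Estimator Definition}

Let $\mathcal P=\{P_1,\dots,P_M\}$ be distinct non-identity Pauli strings on $n$ qubits, and let
\[
H(\theta)=\sum_{a=1}^M\theta_aP_a,\qquad \theta\in[-1,1]^M .
\]
The set is \emph{$k$-local} if each term acts on at most $k$ qubits. On a query $t$, the oracle applies $e^{-itH(\theta)}$ to the $n$ qubits. A \emph{forward} oracle accepts $t\ge0$, and a \emph{reversible} oracle accepts all real $t$.

An estimator is a finite decision tree, as in \cite{CLS}. At each node it performs a measurement or other quantum operation, independent of $\theta$, on the qubits and a finite-dimensional memory. It then makes a query that may depend on all outcomes so far. Each leaf carries an estimate $\widehat\theta$. The \emph{total time} $T$ is the largest value of $\sum|t|$ along a branch. There is no limit on the number of queries or on how short they are.

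\subsection{Error Definition and Minimax Time}

Throughout, $0<\eps\le1/5$ and $0<\delta\le1/3$. An estimator is \emph{accurate} if
\[
\sup_{\theta\in[-1,1]^M}\Pr\nolimits_\theta\big[\|\widehat\theta-\theta\|_\infty>\eps\big]\le\delta .
\]
Let $T^*_+$ and $T^*_\pm$ be the infimum of $T$ over accurate estimators with a forward and a reversible oracle, respectively. The \emph{density} of $\mathcal P$ is
\[
\rho=\max_{\emptyset\ne U\subseteq[n]}\frac{|\{a:\supp P_a\subseteq U\}|}{|U|}.
\]

\subsection{Hamiltonians as Hyperplanes}

Define the compact convex domain
\[
\mathbb S=\{(\tr\sigma P_a)_{a\le M}:\sigma\text{ is an $n$-qubit state}\}.
\]
A state with expectation vector $x\in\mathbb S$ has energy $\langle\theta,x\rangle$.

We will study this domain through polynomials in signs $z_j\in\{\pm1\}$. Write $z^S=\prod_{j\in S}z_j$, and let $\partial_jf$ be the partial derivative of a multilinear polynomial $f$. For $h$ of degree at most $k-1$ and uniform $z$, hypercontractivity \cite[Theorem 9.21]{OD} states that
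\begin{equation}\label{hyper}
\|h\|_q\le(q-1)^{(k-1)/2}\|h\|_2\qquad(q\ge2).
\end{equation}
We also use the Paley--Zygmund inequality $\Pr[X\ge c\EX X]\ge(1-c)^2(\EX X)^2/\EX X^2$ for $X\ge0$ and $0<c<1$. Logarithms are natural, $\sinc x=\sin(x)/x$, and $C$ denotes constants that depend only on $k$.

\section{Main Results}

The lower bound comes first. It needs neither locality nor measurement noise.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, for every set $\mathcal P$,
\[
T^*_+\ \ge\ T^*_\pm\ \ge\ c\,\frac{\sqrt\rho+\log(M/\delta)}{\eps}.
\]
\end{theorem}

For local terms, size and density are essentially the only obstacles.

\begin{theorem}\label{upper}
For every $k$-local set $\mathcal P$,
\[
T^*_\pm\le C\,\frac{\sqrt\rho+\log(M/\delta)}{\eps},
\qquad
T^*_+\le C\,\frac{\sqrt{\rho\log(M/\delta)}+\log(M/\delta)}{\eps}.
\]
\end{theorem}

Hence $T^*_\pm$ is determined up to a constant for every local set, and so is $T^*_+$ whenever $\rho=O(\log(M/\delta))$. In particular, the factor $\log n$ in \cite{HTFS,BLMT} is necessary. For the set of all $k$-local terms, with $k\ge2$ and $\delta$ fixed, we get $T^*_\pm=\Theta(n^{(k-1)/2}/\eps)$.

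The last result covers the case where we do not know which terms are present.

\begin{theorem}\label{fdm}
Let $\mathcal P$ consist of all $k$-local terms, and let $r\ge1$ be given. Suppose that
\begin{equation}\label{effdens}
\sum_{P:\,\supp P\subseteq U}\min(1,\theta_P^2/\eps^2)\le r|U|\qquad\text{for all }U\subseteq[n].
\end{equation}
A finite difference method with a forward oracle achieves $|\widehat\theta_P-\theta_P|\le\min(\eps,|\theta_P|)$ for all $P$, with probability at least $1-\delta$, in total time
\[
C\,\frac{\sqrt r\,\log^{(k-1)/2}(2r)\,\log(2n)\,\log(n/\delta)}{\eps}.
\]
The factor $\log(2n)$ can be dropped if $\sum_{P:\,i\in\supp P}\min(1,\theta_P^2/\eps^2)\le r$ for every qubit $i$.
\end{theorem}

The last condition is the effective sparsity condition of \cite{BLMT}, whose bound is linear in $r$. For example, if the absolute coefficients on each qubit sum to $O(1)$, then $r=O(1/\eps)$, and the time falls from $O(\eps^{-2}\log n)$ to $\widetilde O(\eps^{-3/2}\log n)$.

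If $\theta$ has $s$ nonzero entries, at most $\min(s,(4|U|)^k)\le4s^{1-1/k}|U|$ of them lie inside $U$. Applying Theorem~\ref{fdm} with accuracy $\eps/\sqrt s$ gives Euclidean error $\eps$ in time $\widetilde O(s^{1-1/(2k)}/\eps)$. This matches the lower bound of \cite{ST}.

\section{Proof of Theorem~\ref{lower}: Information-Theoretic Lower Bound}

Fix an accurate estimator with a reversible oracle and total time $T$. We build an ensemble of sign vectors that it must identify, and show that its final states nearly lie in a small subspace. This gives the term $\sqrt\rho$. A one-dimensional argument gives the logarithmic term.

\subsection{Defining the Ensemble}

Let $U$ attain the density. Let $u=|U|$, and let $m=\rho u$ be the number of terms supported in $U$. Set all other coefficients to zero. For uniform $\alpha\in\{\pm1\}^m$, the matrix Rademacher inequality \cite[Theorem 4.1]{Tropp} gives
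\[
\Pr[\|H(\alpha)\|\ge w]\le2^{u+1}e^{-w^2/(2m)} .
\]
So at least half of the sign vectors satisfy $\|H(\alpha)\|\le3\sqrt{um}$. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points, by Hoeffding's inequality. Greedy selection therefore yields a set $\mathcal V$ of such vectors, at pairwise Hamming distance at least $m/4$, with
\begin{equation}\label{card}
|\mathcal V|\ge\tfrac12e^{m/8}.
\end{equation}
Our ensemble is $\theta^\alpha=5\eps\alpha$ for $\alpha\in\mathcal V$. It is the ensemble of \cite{AH}, restricted to the hyperplanes that are small on $\mathbb S$. The $\ell_1$-balls of radius $\eps m$ around its members, taken in these $m$ coordinates, are disjoint. The estimate lands in the correct ball with probability at least $2/3$.

\subsection{Upper Bounding the Growth of the Final State}

\begin{lemma}\label{entire}
There is an entire vector-valued function $\Psi$ on $\mathbb C^M$, of unit norm on $\mathbb R^M$, with
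\[
\|\Psi(\theta)\|\le\exp\big(T\|H(\operatorname{Im}\theta)\|\big).
\]
For real $\theta$ we have $\Pr_\theta[\widehat\theta\in E]=\|\Pi_E\Psi(\theta)\|^2$, where the projections $\Pi_E$ do not depend on $\theta$ and are mutually orthogonal for disjoint sets $E$.
\end{lemma}
\begin{proof}
Refine the outcomes so that each has one Kraus operator, and take the initial state to be pure. Let $\Psi(\theta)$ be the direct sum over leaves of the unnormalized final states. Let $\Pi_E$ keep the leaves with label in $E$.

We have $\|e^A\|\le e^{\|(A+A^\dagger)/2\|}$ for every matrix $A$. So a query $t$ has norm at most $e^{|t|\|H(\operatorname{Im}\theta)\|}$. The Kraus operators at a node satisfy $\sum_o\|K_ov\|^2=\|v\|^2$. By induction from the leaves, a subtree of total time $T'$ defines a map of norm at most $e^{T'\|H(\operatorname{Im}\theta)\|}$, which is an isometry for real $\theta$.
\end{proof}

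\subsection{Upper Bounding the Number of Identifiable Hyperplanes}

In place of Fano's inequality we use a dimension count, as in \cite{FGGS,Nayak}.

\begin{lemma}\label{count}
$\eps T\ge\sqrt\rho/1845-1/10$.
\end{lemma}
\begin{proof}
Let $\tau=15\eps T\sqrt{um}$, so that $\|\Psi(\zeta\theta^\alpha)\|\le e^{\tau|\zeta|}$ for $\zeta\in\mathbb C$ and $\alpha\in\mathcal V$. Let $\Psi_j$ be the homogeneous part of $\Psi$ of degree $j$. Cauchy's estimate on $|\zeta|=e$ gives $\|\Psi_j(\theta^\alpha)\|\le e^{e\tau-j}$. With $D=\lceil e\tau\rceil+2$, the parts of degree above $D$ have total norm less than $0.08$.

Since $\alpha_a^2=1$, the remaining parts form a multilinear polynomial in $\alpha$ of degree at most $D$. Let $Q$ project onto the span of its coefficient vectors. Then $\|(I-Q)\Psi(\theta^\alpha)\|\le0.08$ and
\[
\tr Q\le\sum_{j\le D}\binom mj\le16^D(1+1/16)^m\le16^De^{m/16}.
\]
Let $\Pi_\alpha$ be the projection for the ball around $\theta^\alpha$. Then
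\[
\tr(\Pi_\alpha Q)\ge\|\Pi_\alpha Q\Psi(\theta^\alpha)\|^2\ge\big(\sqrt{2/3}-0.08\big)^2\ge\tfrac12 .
\]
Summing over $\alpha$ gives $|\mathcal V|\le2\tr Q$. By \eqref{card}, $D\ge m/45-1/2$. Hence $41\eps T\sqrt{um}\ge e\tau\ge m/45-7/2$. Divide by $41\sqrt{um}$.
\end{proof}

\subsection{Lower Bounding the Probability that One Coefficient is Wrong}

The next proof uses polynomial extrapolation, as do the small-error bounds of \cite{BCWZ}. The factor $M$ comes from a choice of disjoint failure events.

\begin{lemma}\label{logterm}
$\eps T\ge1/36$ and $\eps T\ge\log(M/\delta)/3100$.
\end{lemma}
\begin{proof}
Let $E_a$ be the event that $\widehat\theta_a\le0$ and $\widehat\theta_b>0$ for all $b\ne a$. These $M$ events are disjoint, and each is a failure when $\theta\in[2\eps,4\eps]^M$. For $\theta$ uniform on this box, some $E_a$ therefore has probability at most $\delta/M$.

Let $G(x)$ be the probability of this $E_a$ when $\theta_a=\eps(3+x)$ and the other coordinates are uniform on $[2\eps,4\eps]$. At $x=-5$, success implies $E_a$. So
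\[
\frac12\int_{-1}^1G\le\frac\delta M,\qquad G(-5)\ge\frac23,\qquad 0\le G\le1\text{ on }\mathbb R .
\]
The formula $G=\EX\langle\Psi(\bar\theta),\Pi_{E_a}\Psi(\theta)\rangle$ extends $G$ to an entire function with $|G(x)|\le e^{\omega|\operatorname{Im}x|}$, where $\omega=2\eps T$. Bernstein's inequality \cite[Chapter 11]{Boas} gives $|G^{(\ell)}|\le\omega^\ell$ on $\mathbb R$. Since $G\le1/3$ somewhere in $[-1,1]$, we get $\omega\ge1/18$, which is the first claim.

Let $\ell=\lceil400\omega\rceil\le418\omega$, and let $F$ be the Taylor polynomial of $G$ at $0$ of degree $\ell-1$. Then $|G(x)-F(x)|\le(\omega|x|)^\ell/\ell!\le(e|x|/400)^\ell$. The Legendre polynomials satisfy $|L_j|\le1$ on $[-1,1]$ and $|L_j(-5)|\le10^j$. From $F=\sum_{j<\ell}(j+\frac12)L_j\int_{-1}^1FL_j$ and $\ell^2\le4^\ell$,
\[
|F(-5)|\le\frac{\ell^2}{2}10^{\ell-1}\int_{-1}^1|F|\le\frac{40^\ell}{10}\left(\frac\delta M+\Big(\frac e{400}\Big)^\ell\right).
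\]
It follows that $2/3\le40^\ell\delta/(10M)+e/100+e/80$. Thus $40^\ell\ge M/\delta$, and $\ell\le836\eps T$ gives the second claim.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{lower}}

By Lemma~\ref{logterm}, $1/10\le3.6\,\eps T$. Lemma~\ref{count} then gives $\sqrt\rho\le8500\,\eps T$. Adding the second bound of Lemma~\ref{logterm} proves the theorem with $c=1/11600$. \qed

\section{Proof of Theorem~\ref{upper}: Rate for Known Terms}

The estimator takes a superposition of steps $\xi\in\mathbb Z^M$, gives each the phase $e^{-i\langle\theta,\xi\rangle}$, and applies a Fourier transform. This is Jordan's gradient algorithm \cite{Jordan}; see \cite{GD} for a related treatment of commuting phases. A step costs forward time $T_0$ if $\xi\in T_0\mathbb S$. We must show that a random step satisfies this for small $T_0$.

\subsection{Reducing to Sign Variables}

Put $d=k\rho\ge1$. Every nonempty set $U$ contains a qubit that meets at most $d$ of the terms supported in $U$. By repeatedly removing such a qubit and placing it last, we order the qubits so that each is the last qubit of at most $d$ terms.

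Give each qubit three signs, one for each of $X,Y,Z$, and number the $3n$ signs in this order. A term $P_a$ becomes a nonempty set $S_a\subseteq[3n]$ of size at most $k$, and distinct terms give distinct sets. Each group $I_j=\{a:\max S_a=j\}$ has at most $d$ members. Let
\[
K=\operatorname{conv}\{(z^{S_a})_{a\le M}:z\in\{\pm1\}^{3n}\}.
\]
The monomials $z^{S_a}$ are linearly independent with mean zero, so $0$ is interior to $K$. Write $\|b\|_K=\inf\{t>0:b\in tK\}$. This function is convex but need not be even. The product state whose Bloch vectors are the sign triples divided by $\sqrt3$ has expectations $3^{-|S_a|/2}z^{S_a}$. Therefore
\begin{equation}\label{embed}
b\in K\quad\Longrightarrow\quad(3^{-|S_a|/2}b_a)_{a\le M}\in\mathbb S .
\end{equation}

\subsection{Fitting a Step for a Reversible Oracle}

\begin{lemma}\label{twosided}
If $\|b_{I_j}\|_2\le1$ for all $j$, then $b\in k^23^k(K-K)$.
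\end{lemma}
\begin{proof}
Take any $v\in\mathbb R^M$ and put $f(z)=\sum_av_az^{S_a}$. We bound its gradient as in \cite{FHKL}. Fix $z$ and multiply the coordinates in a set $A$ by $y\in[-1,1]$. This gives a polynomial in $y$ of degree at most $k$, bounded by $\|f\|_\infty$. By Markov's inequality for polynomials, its derivative $\sum_{j\in A}z_j\partial_jf(z)$ at $y=1$ has absolute value at most $k^2\|f\|_\infty$. Splitting the coordinates by sign gives $\sum_j|\partial_jf(z)|\le2k^2\|f\|_\infty$.

H\"older's inequality and \eqref{hyper} with $q=4$ give $\|\partial_jf\|_2\le3^{k-1}\|\partial_jf\|_1$. Since $f$ has mean zero,
\[
\langle b,v\rangle\le\sum_j\|v_{I_j}\|_2\le\sum_j\|\partial_jf\|_2\le k^23^k\|f\|_\infty\le k^23^k(\max f-\min f).
\]
The last bracket is the support function of $K-K$ at $v$.
\end{proof}

\subsection{Fitting a Step for a Forward Oracle}

Lemma~\ref{twosided} fails for $K$ itself. For instance, the pairwise correlations of $n$ signs cannot all be below $-1/(n-1)$. We show instead that $K$ contains a \emph{typical} point of nearly the same length.

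\begin{lemma}\label{onesided}
Let $p=81^{-k}/3$, let $u\ge0$, and let $R=64p^{-3/2}\sqrt{d+u}$. A standard Gaussian vector $g\in\mathbb R^M$ lies in $RK$ with probability at least $1-2Me^{-u}$.
\end{lemma}

We will build a distribution with moments $g/R$ one sign at a time. The following lemma supplies one step.

\begin{lemma}\label{select}
Let $\mu$ be a distribution on a finite set, and let $\chi$ map this set to $\mathbb R^m$. Suppose that
\begin{equation}\label{smallball}
\mu\big(|\langle v,\chi\rangle|\ge1/4\big)\ge p\qquad\text{for every unit vector }v.
\end{equation}
Then there are functions $\phi_b$, $b\in\mathbb R^m$, with values in $[-1,1]$, such that $\phi_{-b}=-\phi_b$,
\[
\|\phi_b-\phi_{b'}\|_{L^2(\mu)}^2\le(32/p)\|b-b'\|_2^2,
\]
and $\EX_\mu[\phi_b\chi]=b$ whenever $\|b\|_2\le p/32$.
\end{lemma}
\begin{proof}
Let $\|b\|_2\le p/32$. By \eqref{smallball}, the function $\lambda\mapsto\EX_\mu\log\cosh\langle\lambda,\chi\rangle-\langle\lambda,b\rangle$ is coercive and has a positive definite Hessian. Let $\lambda$ be its minimizer, and set $\phi_b=\tanh\langle\lambda,\chi\rangle$. Then $\EX_\mu[\phi_b\chi]=b$, and $\phi_b$ is odd and smooth in $b$.

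Again by \eqref{smallball},
\[
\langle\lambda,b\rangle=\EX_\mu[\langle\lambda,\chi\rangle\tanh\langle\lambda,\chi\rangle]\ge p\,\frac{\|\lambda\|_2}4\tanh\frac{\|\lambda\|_2}4 .
\]
Hence $\tanh(\|\lambda\|_2/4)\le1/8$ and $\|\lambda\|_2\le1$. So $\EX_\mu\phi_b^2\le\langle\lambda,b\rangle\le p/32$, and $\mu(|\phi_b|>1/2)\le p/8$. The Hessian $\Gamma=\EX_\mu[(1-\phi_b^2)\chi\chi^\top]$ therefore satisfies
\[
\Gamma\succeq\tfrac34\cdot\tfrac1{16}\cdot\tfrac{7p}8\,I\succeq\tfrac p{32}\,I .
\]
Along a path in the ball we have $\dot b=\Gamma\dot\lambda$, and so
\[
\|\dot\phi_b\|^2_{L^2(\mu)}\le\dot\lambda^\top\Gamma\dot\lambda=\dot b^\top\Gamma^{-1}\dot b\le(32/p)\|\dot b\|_2^2 .
\]
To define $\phi_b$ outside the ball, first project $b$ onto it. This projection is odd and $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{onesided}]
Let $\chi_j(z)=(z^{S_a\setminus\{j\}})_{a\in I_j}$, a function of $z_1,\dots,z_{j-1}$. We define distributions $\mu_j$ on $\{\pm1\}^j$, starting from the trivial $\mu_0$. Call $j$ \emph{good} if $I_j\ne\emptyset$ and $(\mu_{j-1},\chi_j)$ satisfies \eqref{smallball}. For good $j$, let $\phi_j$ be the function of Lemma~\ref{select} with $b=g_{I_j}/R$. Otherwise let $\phi_j=0$. Set
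\[
\mu_j(z_1,\dots,z_j)=\mu_{j-1}(z_1,\dots,z_{j-1})\,\frac{1+z_j\phi_j(z_1,\dots,z_{j-1})}2 .
\]
Suppose that every $j$ with $I_j\neq\emptyset$ is good and has $\|g_{I_j}\|_2\le pR/32$. Then $\mu_{3n}$ has moments $g/R$, so $g\in RK$. There are at most $M$ such indices. Since $pR/32\ge\sqrt d+\sqrt{2u}$, each norm condition fails with probability at most $e^{-u}$. It remains to prove the same bound for the event that a fixed such $j$ is not good.

\emph{A fixed event keeps its mass.} Let $\nu$ be the uniform distribution, and put $\beta=pR^2/64$. We claim that every fixed $A\subseteq\{\pm1\}^{j-1}$ satisfies
\begin{equation}\label{mgf}
\EX_g\exp\big(\beta(\nu(A)^2-\mu_{j-1}(A))\big)\le1 .
\end{equation}
Let $F_i=\nu(A\mid z_1,\dots,z_i)\in[0,1]$. Write $F_i=F_{i-1}+z_iD_i$, where $D_i$ depends only on $z_1,\dots,z_{i-1}$. The numbers $V_i=\EX_{\mu_i}F_i^2$ run from $V_0=\nu(A)^2$ to $V_{j-1}=\mu_{j-1}(A)$, and
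\[
V_i-V_{i-1}=\EX_{\mu_{i-1}}D_i^2+Z_i,\qquad Z_i=2\EX_{\mu_{i-1}}[\phi_iD_iF_{i-1}].
\]
Condition on $g_{I_1},\dots,g_{I_{i-1}}$. This fixes $\mu_{i-1}$ and decides whether $i$ is good. Then $Z_i$ is an odd function of $g_{I_i}$, with squared Lipschitz constant at most
\[
\frac{128}{pR^2}\EX_{\mu_{i-1}}D_i^2=\frac2\beta\EX_{\mu_{i-1}}D_i^2 .
\]
A centered $\Lambda$-Lipschitz function $Z$ of a standard Gaussian vector has $\EX e^{tZ}\le e^{t^2\Lambda^2/2}$. So the conditional mean of $e^{-\beta(V_i-V_{i-1})}$ is at most $1$. Iterating over $i$ proves \eqref{mgf}.

\emph{All directions at once.} We use Gaussian smoothing and a change of measure, as in \cite{AC,Oliveira}. Let $m=|I_j|$, let $A_w=\{|\langle w,\chi_j\rangle|\ge1/2\}$, and let $\pi_v=\mathcal N(v,\frac p{16m}I)$. By \eqref{mgf} and Markov's inequality, with probability at least $1-e^{-u}$,
\[
\EX_{w\sim\pi_0}\exp\big(\beta(\nu(A_w)^2-\mu_{j-1}(A_w))\big)\le e^u .
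\]
Assume this event. For a unit vector $v$ we have $KL(\pi_v\|\pi_0)=8m/p$. The inequality $\EX_{\pi_v}F\le KL(\pi_v\|\pi_0)+\log\EX_{\pi_0}e^F$ gives, for all unit $v$ simultaneously,
\begin{equation}\label{pac}
\EX_{\pi_v}\mu_{j-1}(A_w)\ge\big(\EX_{\pi_v}\nu(A_w)\big)^2-\frac{u+8d/p}\beta\ge\big(\EX_{\pi_v}\nu(A_w)\big)^2-p .
\end{equation}
For each fixed $z$, the variable $\langle w,\chi_j(z)\rangle$ is Gaussian with mean $\langle v,\chi_j(z)\rangle$ and variance $p/16$.

Under $\nu$, the polynomial $\langle v,\chi_j\rangle$ has norm $1$ and degree at most $k-1$. By \eqref{hyper} and Paley--Zygmund, $\nu(A_v)\ge2\cdot9^{-k}$. The noise points away from zero with probability $1/2$, so $\EX_{\pi_v}\nu(A_w)\ge9^{-k}$. The right side of \eqref{pac} is thus at least $2p$. By Chebyshev's inequality, the left side is at most $\mu_{j-1}(|\langle v,\chi_j\rangle|\ge1/4)+p$. Hence $j$ is good.
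\end{proof}

\subsection{Defining the Distribution of Steps}

Let $L=\lceil\log(8M/\delta)\rceil\ge4$ and $s=\eps/6$. Define a unit vector $w\in\ell^2(\mathbb Z)$ by
\[
w(\xi)\propto\sinc^2(s\xi)\,\sinc^L(s\xi/L).
\]
This is the characteristic function of a sum of two uniform variables on $[-s,s]$ and $L$ uniform variables on $[-s/L,s/L]$. Hence, on $(-\pi,\pi]$, the Fourier series $W(y)=\sum_\xi w(\xi)e^{i\xi y}$ vanishes outside $[-\eps/2,\eps/2]$.

\begin{lemma}\label{steps}
Let $\xi_1,\dots,\xi_M$ be independent with law $w^2$. Each of the following holds with probability at least $1-\delta/2$:
\begin{enumerate}
\item[(i)] $\xi\in T_0(\mathbb S-\mathbb S)$, for $T_0=C(\sqrt d+L)/\eps$;
\item[(ii)] $\xi\in T_0\mathbb S$, for $T_0=C\sqrt{L(d+L)}/\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $x_a=s\xi_a$ and $\bar x_a=x_a1[x_a^2\le6L^2]$. Appendix~\ref{app} shows that
\begin{equation}\label{window}
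\Pr[x_a\ne\bar x_a]\le e^{-2L},\qquad\EX e^{\bar x_a^2/(3L)}\le e^{4/L}.
\end{equation}
In particular, $x=\bar x$ except with probability $\delta/8$.

(i) By \eqref{window} and Markov's inequality, $\|\bar x_{I_j}\|_2^2>12d+6L^2$ has probability at most $e^{-2L}$. Take a union bound over the at most $M$ nonempty groups, and apply Lemma~\ref{twosided} and \eqref{embed}.

(ii) Let $X_a=3^{(|S_a|-k)/2}\bar x_a/\sqrt{3L}$. These variables are independent and symmetric, with $\Pr[|X_a|>t]\le4e^{-t^2}$. Appendix~\ref{app} shows that this implies
\begin{equation}\label{convexorder}
\EX\Phi(X/4)\le\EX\Phi(g)\qquad\text{for every convex }\Phi:\mathbb R^M\to[0,\infty).
\end{equation}
Take $\Phi(b)=\exp(\|b\|_K^2/(2C_0))$ with $C_0=4096p^{-3}$. By Lemma~\ref{onesided}, the variable $\|g\|_K^2/C_0-d-\log(2M)$ exceeds $u\geq0$ with probability at most $e^{-u}$. So $\EX\Phi(g)\le2e^{(d+\log(2M))/2}$. By \eqref{convexorder} and Markov's inequality, $\|X/4\|_K^2\le C_0(d+3L)$ except with probability $\delta/4$. Now apply \eqref{embed}.
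\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{upper}}

Consider the forward oracle. Let $\mathcal G=\mathbb Z^M\cap T_0\mathbb S$, with $T_0$ from Lemma~\ref{steps}(ii). This set is finite. For each $\xi\in\mathcal G$, choose a state $\sigma_\xi$ with expectation vector $\xi/T_0$. Prepare a memory register in the normalized restriction of $w^{\otimes M}$ to $\mathcal G$. Then repeat the following $J$ times:
\begin{enumerate}
\item Controlled on $\xi$, prepare a purification of $\sigma_\xi$ on the system and ancilla qubits.
\item Query the oracle for time $T_0/J$.
\item Undo the preparation, and measure whether the system and ancillas are back in their initial state.
\end{enumerate}
A successful check multiplies the amplitude of $\xi$ by $\tr(\sigma_\xi e^{-iH(\theta)T_0/J})$. The energy has mean $\langle\theta,\xi\rangle/T_0$ and variance at most $M^2$. So this factor is within $T_0^2M^2/(2J^2)$ of $e^{-i\langle\theta,\xi\rangle/J}$. For large $J$, on the branch where all checks succeed, every amplitude is multiplied by a number within $\delta/4$ of $e^{-i\langle\theta,\xi\rangle}$.

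Finally, measure the Fourier variable $y\in(-\pi,\pi]^M$, rounded to the nearest point of $\eps\mathbb Z^M$. This is a measurement with finitely many outcomes on $\ell^2(\mathcal G)$. The ideal state $w^{\otimes M}(\xi)e^{-i\langle\theta,\xi\rangle}$ has Fourier series $\prod_aW(y_a-\theta_a)$, so it gives error at most $\eps$ with certainty. Our success probability is therefore at least the squared overlap of the branch with the ideal state. This is at least
\[
\Pr[\xi\in\mathcal G]\,(1-\delta/4)^2\ge1-\delta .
\]
The total time is $T_0$.

For the reversible oracle, use Lemma~\ref{steps}(i) to write $\xi=T_0(x^+-x^-)$ with $x^\pm\in\mathbb S$. Run the same loop forward with $x^+$ and backward with $x^-$. The total time is $2T_0$. \qed

\section{Proof of Theorem~\ref{fdm}: Rate of Finite Differences for Unknown Terms}

We improve an estimate $\theta'$ in stages, following \cite{DOS,BLMT}. Within a stage, we choose the evolution times by the Euclidean size of the residual $v=\theta-\theta'$ at a qubit, and remove the resulting bias by a finite difference formula. For $i\in U\subseteq[n]$, put
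\[
\lambda_i^2=\sum_{P:\ i\in\supp P\subseteq U}v_P^2 .
\]

\subsection{Defining the Experiment}

We use the reshaping of \cite{HTFS,MFPT}. For each $j\in U$, choose $B_j$ uniformly from $\{X_j,Y_j,Z_j\}$, and write $B_S=\prod_{j\in S}B_j$. Split an evolution of length $t$ into $J$ equal pieces. Conjugate each piece by an independent Pauli string, uniform on $\{I,B_j\}$ for $j\in U$ and on all four Paulis for $j\notin U$.

The average of the conjugated Hamiltonian is $\sum_{\emptyset\ne S\subseteq U}\theta_{B_S}B_S$. Expanding each piece to second order shows that the resulting channel is within $O(t^2M^2/J)$ of evolution under this average. We may make this error as small as we wish at no cost in time.

Next undo the known evolution with coefficients $\theta'_{B_S}$, and rename the axes so that $B_j=Z_j$. The net effect is the diagonal unitary $e^{-itf(z)}$, where $f(z)=\sum_Sv_{B_S}z^S$. Apply it to $|+\rangle^{\otimes U}$, and let $h_i=\partial_if$. Given the other signs, qubit $i$ acquires the relative phase $2th_i(z)$. Thus, for $i\in S\subseteq U$,
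\begin{equation}\label{signal}
\langle X_i\rangle=\EX_z\cos(2th_i),\qquad\langle Y_iZ_{S\setminus\{i\}}\rangle=\EX_z\big[z^{S\setminus\{i\}}\sin(2th_i)\big].
\end{equation}
For every choice of $B$ we have $\|h_i\|_2\le\lambda_i$. On average, $\EX_{B,z}h_i^2\ge3^{-k}\lambda_i^2$.

\subsection{Finding Qubits with a Small Residual}

\begin{lemma}\label{test}
There is $C_1\geq1$, depending only on $k$, with the following property. Given $\lambda>0$ and $\delta'\le1/3$, time $C\log(n/\delta')/\lambda$ suffices to find a set $U'\subseteq U$ that, with probability at least $1-\delta'$, contains every $i$ with $\lambda_i\le\lambda$ and no $i$ with $\lambda_i>C_1\lambda$.
\end{lemma}
\begin{proof}
Let $c_1=81^{-k}/4$, $t_0=\sqrt{c_1}/(2\lambda)$ and $C_1=2\cdot3^k/\sqrt{c_1}$. Run the experiment with $t$ uniform on $[0,t_0]$, and measure every $X_i$. By \eqref{signal}, the mean of $1-X_i$ is $y_i=\EX_{B,z}[1-\sinc(2t_0h_i)]$.

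If $\lambda_i\le\lambda$, then $y_i\le t_0^2\lambda_i^2\le c_1/4$. In general, \eqref{hyper} and Paley--Zygmund give $h_i^2\ge3^{-k}\lambda_i^2/2$ with probability at least $c_1$. If $\lambda_i>C_1\lambda$, this event implies $|2t_0h_i|\ge2$, so $y_i\ge c_1/2$. By Hoeffding's inequality, $C\log(n/\delta')$ runs separate the two cases for all $i$. A sufficiently fine grid can replace the uniform law of $t$.
\end{proof}

\subsection{Bounding the Bias and the Noise}

\begin{lemma}\label{diff}
Let $0<\gamma\le\lambda$ and $\delta'\le1/3$. With probability at least $1-\delta'$, we can estimate to within $\gamma$ every $v_P$ whose support lies in $U$ and contains a qubit $i$ known to have $\lambda_i\le\lambda$, in time
\[
C\lambda\gamma^{-2}\log^{(k-1)/2}(2\lambda/\gamma)\log(n/\delta').
\]
\end{lemma}
\begin{proof}
Let $q\ge2$ be the least integer with $2^q\ge16q^{(k-1)/2}\lambda/\gamma$. Then $q\le C\log(2\lambda/\gamma)$. Put $\Lambda=q^{(k-1)/2}\lambda$ and $x=h_i/(2\Lambda)$. By \eqref{hyper}, $\|x\|_q\le1/2$ for every $B$.

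For odd $l$, run the experiment for time $l/(4\Lambda)$, and measure each qubit in $Y$ or $Z$ at random. Fix $i$ and $P$, with $S=\supp P$. Suppose that $B_S=P$, that $i$ was measured in $Y$, and that the rest of $S$ was measured in $Z$. In that case record $6^{|S|}$ times the product of the outcomes on $S$. Otherwise record $0$. By \eqref{signal}, the mean $m_l$ of the record and the target are
\[
m_l=\EX[z^{S\setminus\{i\}}\sin(lx)\mid B_S=P],\qquad v_P=2\Lambda\EX[z^{S\setminus\{i\}}x\mid B_S=P].
\]
We use the weights $c_l=\frac4\pi(-1)^{(l-1)/2}l^{-2}$ of the classical Riesz differentiation formula \cite[Chapter 11]{Boas}. Let $l_0=\lceil16\Lambda/\gamma\rceil$. With $\widehat m_l$ the average of $N_l=\lceil Nl^{-5/2}\rceil$ records, output
\[
\widehat v_P=2\Lambda\sum_{l\le l_0,\ l\text{ odd}}c_l\,\widehat m_l .
\]

The series $\sum_{l\text{ odd}}c_l\sin(lx)$ is the triangle wave. It equals $x$ for $|x|\le\pi/2$ and never exceeds $|x|$ in absolute value. So it differs from $x$ by at most $2|x|^q$, which causes a bias of at most $4\Lambda2^{-q}\le\gamma/4$. Stopping at $l_0$ adds at most $4\Lambda/l_0\le\gamma/4$. We make the reshaping error add at most $\gamma/4$.

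Records are bounded by $6^k$, and $\sum_lc_l^2/N_l\le3/N$. By Hoeffding's inequality, the noise exceeds $\gamma/4$ with probability at most $2\exp(-N\gamma^2/(384\cdot36^k\Lambda^2))$. The same runs serve all of the at most $k(4n)^k$ pairs $(i,P)$. So $N=C(\Lambda/\gamma)^2\log(n/\delta')$ suffices. The total time is
\[
\frac1{4\Lambda}\sum_{l\le l_0,\ l\text{ odd}}lN_l\le\frac{2N+l_0^2}{4\Lambda}\le C\Lambda\gamma^{-2}\log(n/\delta').\qedhere
\]
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{fdm}}

The stages have accuracies $\eta=2^j\eps$, for $j=\lceil\log_2(1/\eps)\rceil,\dots,1$. At the start of each stage we maintain
\begin{equation}\label{invariant}
|v_P|\le\min(\eta,|\theta_P|)\qquad\text{for all }P .
\end{equation}
This holds initially with $\theta'=0$. By \eqref{effdens} and \eqref{invariant}, every $U$ has $\sum_{i\in U}\lambda_i^2\le k\eta^2r|U|$. So at least half of its qubits have $\lambda_i\le\lambda:=\eta\sqrt{2kr}$.

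Start the stage with $U=[n]$. In each round, find $U'$ by Lemma~\ref{test}. Apply Lemma~\ref{diff} to its qubits, with the bound $C_1\lambda$ and $\gamma=\eta/6$. Then remove $U'$ from $U$. Stop after $\lfloor\log_2n\rfloor+1$ rounds. If no call failed, $U$ is now empty. Each term was estimated in the first round that removed one of its qubits, since its support still lay in $U$ then. Under the stronger condition of the theorem, all qubits have $\lambda_i\le\lambda$ from the start, and one round is enough.

We now have $\widetilde\theta=\theta'+\widehat v$ with $\|\widetilde\theta-\theta\|_\infty\le\gamma$. Obtain the next $\theta'$ by setting to zero the entries with $|\widetilde\theta_P|\le2\gamma$. A retained entry has error at most $\gamma<|\theta_P|$. A discarded entry has error $|\theta_P|\le3\gamma$. So \eqref{invariant} holds with $\eta/2$, and after the last stage it holds with $\eps$.

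Allow stage $j$ to fail with probability $\delta2^{-j}$, divided equally among its calls. A round of this stage costs at most
\[
C\sqrt r\,\log^{(k-1)/2}(2r)\,\frac{\log(n/\delta)+j}{2^j\eps}.
\]
Summing over the rounds and over $j\ge1$ proves the theorem. \qed

\section{Concluding Remarks}

Three questions remain. For a forward oracle and $\rho\gg\log(M/\delta)$, our bounds differ by a factor of up to $\sqrt{\log(M/\delta)}$, and we do not know whether time reversal helps there. Our upper bounds use very short queries, and we have not tried to limit the number of gates in Theorem~\ref{upper}. The lower bounds of \cite{CLS} show that some fast control is needed, but the exact trade-off is open. Lastly, our constants grow at least exponentially with $k$, and nonlocal terms may call for a parameter other than the density.

\appendix

\section{Details about the Step Distribution in the Proof of Theorem~\ref{upper}}\label{app}

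\paragraph{Proof of \eqref{window}.}
Write $x=s\xi$ and $Y=\min(x^2,6L^2)$. For $|y|\le\pi$, the product formula for the sine gives $|\sinc y|\le e^{-y^2/6}$. For $|y|>\pi$ we have $|\sinc y|\le1/e$. Hence
\[
\sinc^{2L}(x/L)\le e^{-Y/(3L)}\qquad\text{for all }x .
\]
At least $1/s$ integers $\xi$ have $|x|\le1$. For each of them, $\sinc y\ge1-y^2/6$ gives $\sinc^4(x)\sinc^{2L}(x/L)\ge(5/6)^4(2/3)>0.3$. By Parseval's identity, $\sum_\xi\sinc^2(s\xi)=\pi/s$. Since $x^2\sinc^4x\le\sinc^2x$,
\[
\EX\big[x^2e^{Y/(3L)}\big]\le\frac{\pi/s}{0.3/s}\le11 .
\]
Markov's inequality gives $\Pr[x^2>6L^2]\le11e^{-2L}/(6L^2)\le e^{-2L}$. Since $\bar x^2\le Y\le x^2$ and $e^y\le1+ye^y$ for $y\ge0$, we also get $\EX e^{\bar x^2/(3L)}\le1+11/(3L)\le e^{4/L}$.

\paragraph{Proof of \eqref{convexorder}.}
By independence we may replace one coordinate at a time, so assume $M=1$. For $t\ge0$, the inequality $(t+y)^2\le2t^2+2y^2$ gives
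\[
\Pr[|g|>t]\ge\sqrt{2/\pi}\,e^{-t^2}\int_0^\infty e^{-y^2}dy=\frac{e^{-t^2}}{\sqrt2}\ge4e^{-(t+2)^2}\ge\Pr[|X|>t+2].
\]
So $|X|$ is stochastically dominated by $|g|+2$. The function $\Phi_0(y)=(\Phi(y)+\Phi(-y))/2$ is convex and nondecreasing on $[0,\infty)$. By symmetry, and then by Jensen's inequality with $\EX|g|\ge2/3$,
\[
\EX\Phi(X/4)\le\EX\Phi_0\big(\tfrac14|g|+\tfrac34\cdot\tfrac23\big)\le\tfrac14\EX\Phi_0(|g|)+\tfrac34\Phi_0(\tfrac23)\le\EX\Phi(g).
\]

\end{document}
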